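\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\top}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
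\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmk}{\operatorname{cm}_k}
\newcommand{\range}[1]{[\![1,#1]\!]}

\begin{document}

\title{Positive $k$-bases with $k$-cosine measure of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive $k$-basis is an inclusion-wise minimal family of vectors that
positively spans $\R^n$ after any $k-1$ deletions. Hare, Jarry-Bolduc, Kerleau
and Royer built such families with at least $k(n+1)$ vectors and a guaranteed
$k$-cosine measure of at most $1/\sqrt n$. We determine, up to absolute
constants, the best $k$-cosine measure of a positive $k$-basis with at most $m$
vectors, for all $n,k\ge2$ and all $m\ge C_0(n+k)$, where $C_0$ is an absolute
constant. In large dimension, $O(n+k)$ vectors suffice to exceed any fixed
multiple of $1/\sqrt n$. Without a restriction on the size, the optimal order is
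$\sqrt{(k/n)\ln(en/k^2)}$ for $k\le\sqrt n$, and
$\min\{1,(\ln(ek^2/n)/n)^{1/4}\}$ for $k\ge\sqrt n$. The upper bound comes from
a dimension-free estimate on the size of a positive $k$-basis. The main
construction uses sparse error-correcting codes.
\end{abstract}

\paragraph{2020 Mathematics Subject Classification}
15A03; 52A35; 52C17; 90C56.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Direct-search methods explore $\R^n$ along the directions of a positive spanning
set, a notion that goes back to Davis~\cite{Davis}. Their cost is governed by
the number of directions and by the cosine measure of the set. The trade-off
between these two quantities is a sphere covering problem, as observed by
Dodangeh, Vicente and Zhang~\cite{DVZ}. Optimal positive bases of minimal and
maximal size were found by N{\ae}vdal~\cite{Naevdal}. More recent work treats
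arbitrary families of $2n$ vectors~\cite{Ivanov} and Gaussian
families~\cite{FS}.

Marcus~\cite{Marcus81,Marcus84} studied positive $k$-spanning sets (P$k$SSs),
which remain positively spanning after $k-1$ deletions. The minimal ones are
called positive $k$-bases. For $k\ge2$ they may have more than $2kn$ elements,
as follows from constructions of Mani and Wotzlaw (see~\cite{WZ}). Robustness to
deletions has also been considered in frame theory~\cite{MHLM}. The work closest
to ours is that of Hare, Jarry-Bolduc, Kerleau and Royer~\cite{HJKR}, who
introduced the $k$-cosine measure $\cmk$. They start from an orthogonally
structured positive basis $\D_{n,s}$ with $n+s$ elements and no one-dimensional
block. By rotating its blocks, they obtain a positive $k$-basis $\D$ of $k(n+s)$
distinct vectors such that
$\cmk(\D)\ge\operatorname{cm}_1(\D_{n,s})$~\cite[Theorem~4.3 and
Corollary~4.1]{HJKR}. This guarantee is at most $1/\sqrt n$. We know of no
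earlier construction of positive $k$-bases with a guarantee of larger order.

In this paper, we improve both the size and the guarantee, and we show that the
result is optimal up to a constant factor. Let $\Gamma(n,k,m)$ be the supremum
of $\cmk(\D)$ over all positive $k$-bases $\D$ of $\R^n$ with at most $m$
elements, and let
\begin{equation}\label{eq:Phi}
\Phi(n,k)=
\begin{cases}
k\ln(en/k^2) & \text{if } k\le\sqrt n,\\[2pt]
\min\big\{n,\sqrt{n\ln(ek^2/n)}\big\} & \text{if } k>\sqrt n.
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for all $n,k\ge2$ and
$m\ge C_0(n+k)$,
\[
\Gamma(n,k,m)\asymp
\sqrt{\frac1n\min\Big\{\ln\frac{m}{n+k},\ \Phi(n,k)\Big\}}.
\]
As in~\cite{HJKR}, our bases have no repeated direction. The order $1/\sqrt n$
is exceeded by an unbounded factor already for $k=2$, and the optimal order
reaches $n^{-1/4}$ at $k=\sqrt n$. Past this point it grows only like the fourth
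root of a logarithm.

Section~\ref{sec:back} collects definitions, classical estimates and a criterion
used in all our constructions. Section~\ref{sec:upper} proves the upper bound.
Section~\ref{sec:lower} gives three constructions and combines them into the
main theorem. Section~\ref{sec:conc} lists what remains open.

\paragraph{Notations}
We assume $n\ge2$. Families of vectors are finite and may contain repetitions,
and their elements are counted with multiplicity. A vector $\vd$ is identified
with the linear form $\vu\mapsto\vu^\T\vd$ when convenient. The norm is
Euclidean, $\ve_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector,
and $\range m=\{1,\dots,m\}$. The letters $c$ and $C$ stand for positive
absolute constants that may change from line to line, and $f\asymp g$ means
$cg\le f\le Cg$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
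\section{Background on positive \texorpdfstring{$k$}{k}-bases}
\label{sec:back}

Section~\ref{subsec:defs} recalls the notions we need from~\cite{HJKR}, and
Section~\ref{subsec:facts} states four classical facts about the sphere.
Section~\ref{subsec:crit} explains how our constructions will be certified.

\subsection{Positive \texorpdfstring{$k$}{k}-bases and the
\texorpdfstring{$k$}{k}-cosine measure}
\label{subsec:defs}

\begin{definition}[Positive $k$-basis and $k$-cosine measure]
Let $\D$ be a family of at least $k$ nonzero vectors in $\R^n$. It is a
\emph{P$k$SS} if it positively spans $\R^n$ after the removal of any $k-1$
elements. It is a \emph{positive $k$-basis} if, in addition, no proper subfamily
is a P$k$SS. Its \emph{$k$-cosine measure} is
\[
\cmk(\D)=\min_{\|\vu\|=1}\ \max_{\mathcal S\subset\D,\,|\mathcal S|=k}\
\min_{\vd\in\mathcal S}\frac{\vu^\T\vd}{\|\vd\|}.
\]
We call $\D$ \emph{simple} if no two of its elements are collinear.
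\end{definition}

A family is a P$k$SS if and only if every nonzero vector has a positive dot
product with at least $k$ of its elements, and this is equivalent to
$\cmk(\D)>0$~\cite[Lemma~4.1 and Theorem~4.1]{HJKR}.

\begin{definition}[Witness and tight subfamily]
A vector $\vu$ is a \emph{witness} for $\D$ if the subfamily
$\{\vd\in\D:\vu^\T\vd>0\}$ has exactly $k$ elements. Such a subfamily is called
\emph{tight}.
\end{definition}

Removing $\vd$ from a P$k$SS destroys the P$k$SS property exactly when $\vd$
lies in a tight subfamily. Hence a P$k$SS is a positive $k$-basis if and only if
it is covered by its tight subfamilies. This is the positive $k$-independence
property of~\cite{HJKR}.

\subsection{Estimates on the sphere}
\label{subsec:facts}

A \emph{cap} is the intersection of the unit sphere with a closed half-space,
and the sphere carries its uniform probability measure. A \emph{net} of a
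Euclidean space is a finite set $\mathcal N=-\mathcal N$ of unit vectors such
that $\max_{\vx\in\mathcal N}\vx^\T\vw\ge\|\vw\|/2$ for every $\vw$.

\begin{lemma}\label{lem:facts}
The following statements hold.
\begin{enumerate}[(i)]
\item \textup{\cite[Lemma~2.2]{Ball}} For a unit vector $\vd\in\R^n$ and
$\gamma\in[0,1]$, the cap $\{\vu:\vu^\T\vd\ge\gamma\}$ has measure at most
$e^{-n\gamma^2/2}$.
\item \textup{\cite[Corollary~4.2.13]{Vershynin}} The space $\R^\ell$ has a net
with at most $2\cdot5^\ell$ elements.
\item \textup{\cite{CP,Gluskin}} The convex hull of $m$ unit vectors of $\R^n$
has volume at most $\big(C\ln(1+m/n)/n\big)^{n/2}$ times that of the unit ball.
\item \textup{\cite[Theorem~8.3.23]{Vershynin}} For every $M\ge1$, there are $M$
unit vectors in $\R^n$ such that the proportion of them lying in any cap differs
from the measure of that cap by at most $C\sqrt{n/M}$.
\end{enumerate}
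\end{lemma}

\subsection{A criterion for simple positive \texorpdfstring{$k$}{k}-bases}
\label{subsec:crit}

Given a family $\D$ of linear forms, we call a point $\vu$ \emph{quiet} if at
most $k-1$ elements of $\D$ exceed $1$ at $\vu$.

\begin{lemma}\label{lem:crit}
Let $\D$ be a family of linear forms on $\R^n$ of norm at most $3$. Suppose that
\begin{enumerate}[(i)]
\item every quiet point has norm at most $R$;
\item there is a finite set $\cU$ of witnesses whose tight subfamilies cover
$\D$;
\item either no element of $\D$ vanishes at a point of $\cU$, or $\cU$ does not
span $\R^n$.
\end{enumerate}
Then $\R^n$ has a simple positive $k$-basis with $|\D|$ elements and $k$-cosine
measure at least $1/(6R)$.
\end{lemma}

\begin{proof}
The forms are nonzero by (ii). If $\|\vu\|=1$ and $R'>R$, then at least $k$
forms exceed $1$ at $R'\vu$. Thus $\cmk(\D)\ge1/(3R)$. Since $\cmk$ is
continuous, it suffices to make $\D$ simple by an arbitrarily small perturbation
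that preserves all signs on $\cU$.

In the first case of (iii), a generic small perturbation does this. In the
second case, we move each $\vd$ within $\vd+\cU^\perp$. This affine space has
positive dimension. It avoids the origin by (ii), so it meets each line through
the origin at most once. The perturbed elements can therefore be chosen one
after the other, each outside the lines spanned by the previous ones.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper bounds on the \texorpdfstring{$k$}{k}-cosine measure}
\label{sec:upper}

A large $k$-cosine measure requires many vectors. In
Section~\ref{subsec:size}, we show that it also forces a positive $k$-basis to
have few vectors. Section~\ref{subsec:upper} compares the two constraints.

\subsection{A dimension-free bound on the size}
\label{subsec:size}

\begin{lemma}\label{lem:disjoint}
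A family $\D$ with $\cmk(\D)=\gamma>0$ has at most $4/\gamma^2$ pairwise
disjoint tight subfamilies.
\end{lemma}

\begin{proof}
Normalize the elements of $\D$. Let $\vu_1,\dots,\vu_\nu$ be witnesses with
disjoint tight subfamilies, scaled so that $\max_{\vd\in\D}\vu_i^\T\vd=1$. Then
$\|\vu_i\|\ge1$. For $I\subset\range\nu$, the vector
$\vu_I=\sum_{i\in I}\vu_i$ satisfies $\vu_I^\T\vd\le1$ for all $\vd\in\D$,
because at most one term is positive. Hence $\|\vu_I\|\le1/\gamma$. On the other
hand, the average of $\|\vu_I\|^2$ over all $I$ equals
$\frac14\|\sum_i\vu_i\|^2+\frac14\sum_i\|\vu_i\|^2\ge\nu/4$.
\end{proof}

The bases of~\cite[Corollary~4.1]{HJKR} consist of more than $n$ disjoint tight
subfamilies. Their true $k$-cosine measure is therefore below $2/\sqrt n$, and
any construction of larger order must have overlapping tight subfamilies.

We now count all tight subfamilies. The proof uses the growth of a squared norm,
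in the spirit of the perceptron mistake bound~\cite{Novikoff} and of
dimension-free Helly-type theorems~\cite{ABMT}.

\begin{theorem}\label{thm:size}
Let $\D$ be a positive $k$-basis of $\R^n$ and let
$r=\lceil\cmk(\D)^{-2}\rceil$. Then
\[
|\D|\le4rk^2\binom{k+4r}{k}^3\le\binom{k+4r}{k}^6.
\]
\end{theorem}

\begin{proof}
Normalize the elements of $\D$. By Lemma~\ref{lem:disjoint}, the union of a
maximal collection of disjoint tight subfamilies has at most $4rk$ elements, and
it meets every tight subfamily. The tight subfamilies have size $k$ and cover
$\D$. It thus suffices to show that a fixed element $\vd_0$ lies in at most
$\binom{k+4r}{k}^3$ of them.

Let $\cT$ be a tight subfamily containing $\vd_0$, and let $\vu_\cT$ be a
corresponding witness of norm $\sqrt r$. At least $k$ elements satisfy
$\vu_\cT^\T\vd\ge1$, and these must be the elements of $\cT$. Hence
$\vu_\cT^\T\vd\ge1$ on $\cT$, while $\vu_\cT^\T\vd\le0$ outside $\cT$.

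We identify $\cT$ by a sequence of questions. We maintain $\cA\subset\cT$ and
$\cB\subset\D\setminus\cT$, starting from $\cA=\{\vd_0\}$ and $\cB=\emptyset$.
Let $\vu$ be the point of least norm in
\[
\{\vx:\ \vx^\T\vd\ge1\text{ for }\vd\in\cA,\quad
\vx^\T\vd\le0\text{ for }\vd\in\cB\},
\]
and let $E=\|\vu\|^2$. This polyhedron contains $\vu_\cT$, so $1\le E\le r$.
While $|\cA|<k$, some $\vd\notin\cA$ satisfies $\vu^\T\vd\ge\sqrt{E/r}$, and
such an element is not in $\cB$. We take the first one in a fixed ordering of
$\D$, ask whether it belongs to $\cT$, and add it to $\cA$ or $\cB$ accordingly.
The process ends with $\cA=\cT$.

The new minimizer $\vu'$ lies in the old polyhedron, so
\[
\|\vu'\|^2-\|\vu\|^2\ge\|\vu'-\vu\|^2\ge\big((\vu'-\vu)^\T\vd\big)^2.
\]
Call the question \emph{strong} if $\vu^\T\vd\ge1/2$, and \emph{weak} otherwise.
Then $E$ never decreases, and
\begin{enumerate}[(a)]
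\item a ``no'' to a strong question increases $E$ by at least $1/4$;
\item a ``yes'' to a weak question increases $E$ by at least $1/4$;
\item every ``no'' increases $E$ by at least $E/r$.
\end{enumerate}
The pair $(\cA,\cB)$ determines the next question and its type. Consequently,
$\cT$ can be recovered from two strings: the answers to the strong questions and
the answers to the weak ones. Appending letters to these strings does not affect
the recovery.

The strong string has fewer than $k$ letters ``yes'' and, by (a), fewer than
$4r$ letters ``no''. It is a prefix of one of the $\binom{k+4r}{k}$ strings with
exactly $k$ and $4r$ such letters.

By (b), the weak string has fewer than $j=\min\{k,4r\}$ letters ``yes''. For
$i\in\range j$, let $g_i$ be the number of its letters ``no'' that are preceded,
in that string, by exactly $i-1$ letters ``yes''. These numbers determine the
string up to final letters ``yes''. When an answer counted by $g_i$ is given, we
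have $E\ge1+(i-1)/4\ge i/4$. Hence (c) yields $\sum_{i=1}^j ig_i\le4r^2$. The
unit cubes based at the nonnegative integer solutions of this inequality lie in
the simplex $\{\vx\ge0:\sum_i ix_i\le16r^2\}$, since $j(j+1)/2\le10r^2$.
Comparing volumes, the number of solutions is at most
\[
\frac{(16r^2)^j}{(j!)^2}\le\binom{j+4r}{j}^2\le\binom{k+4r}{k}^2.
\]
This proves the first inequality. The second follows from
$\binom{k+4r}{k}\ge k+4r$.
\end{proof}

\subsection{From the size to the \texorpdfstring{$k$}{k}-cosine measure}
\label{subsec:upper}

The first part of the next result is a standard covering estimate. The second
part is where minimality enters.

\begin{theorem}\label{thm:upper}
Let $\D$ be a P$k$SS of $\R^n$ with at most $m$ elements, where $m\ge3(n+k)$.
Then $n\cmk(\D)^2\le C\ln\frac{m}{n+k}$. If $\D$ is a positive $k$-basis, then
also $n\cmk(\D)^2\le C\,\Phi(n,k)$.
\end{theorem}

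\begin{proof}
Normalize the elements of $\D$, and let $\gamma=\cmk(\D)$ and $x=n\gamma^2$. The
caps $\{\vu:\vu^\T\vd\ge\gamma\}$ cover the sphere $k$ times, so
Lemma~\ref{lem:facts}(i) gives
\begin{equation}\label{eq:cover}
x\le2\ln(|\D|/k).
\end{equation}
The convex hull of $\D$ contains the centered ball of radius $\gamma$, so
Lemma~\ref{lem:facts}(iii) gives $x\le C\ln(1+m/n)$. Since
$\max\{n,k\}\ge(n+k)/2$, the first claim follows.

Suppose now that $\D$ is a positive $k$-basis. The integer $r$ of
Theorem~\ref{thm:size} satisfies $n/x\le r\le2n/x$. We combine that theorem
with~\eqref{eq:cover} and with $\binom Ni\le(eN/i)^i$, applied to $i=k$ and to
$i=4r$. This gives
\[
x\le12k\ln\Big(e\Big(1+\frac{8n}{kx}\Big)\Big)
\qquad\text{and}\qquad
x^2\le96n\ln\Big(e\Big(1+\frac{kx}{n}\Big)\Big).
\]
If $k\le\sqrt n$, then either $x\le k$, or the first inequality gives
$x\le12k\ln(9en/k^2)$. In both cases $x\le C\Phi(n,k)$. If $k>\sqrt n$, let
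$y=x/\sqrt n$. Either $y\le1$, or the second inequality gives
\[
y^2\le96\ln(2eyk/\sqrt n)\le96\big(y+\ln(2ek/\sqrt n)\big).
\]
In both cases $y^2\le C\ln(ek^2/n)$. Together with $x\le n$, this proves the
second claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Building positive \texorpdfstring{$k$}{k}-bases of optimal order}
\label{sec:lower}

From now on $k\ge2$. Section~\ref{subsec:few} reaches values of $n\cmk^2$ up to
order $\ln n$ with few vectors. Section~\ref{subsec:codes} reaches the larger
values, and Section~\ref{subsec:main} proves the main theorem.

\subsection{Constructions with few vectors}
\label{subsec:few}

When $k$ is large, one additional coordinate is enough to place $2k$ vectors in
tight subfamilies. Our first construction exploits this.

\begin{proposition}\label{prop:largek}
There is an absolute constant $B_1\ge1$ with the following property. If $a\ge1$
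and $\min\{n,k\}\ge e^{B_1a}$, then $\R^n$ has a simple positive $k$-basis $\D$
with $|\D|\le e^{B_1a}(n+k)$ and $n\cmk(\D)^2\ge ca$.
\end{proposition}

\begin{proof}
Let $g=\lceil K_1e^{8a}(1+n/k)\rceil$, where $K_1$ is a large absolute constant.
For $B_1$ large in terms of $K_1$, we have $g\le n/(2a)$ and
$2kg\le e^{B_1a}(n+k)$. Write $\vu=(\vs,\vw)\in\R^g\times\R^{n-g}$, and let
$\delta=\sqrt{a/(3n)}$.

For a unit vector $\vw\in\R^{n-g}$, the cap $\{\vx:\vx^\T\vw\ge\delta\}$ has
measure at least $e^{-4a}$. Indeed, the component along $\vw$ of a standard
Gaussian vector lies in $[\sqrt a,\sqrt a+1]$ with probability at least
$e^{-2a}/\sqrt{2\pi}$. Independently, the orthogonal component has squared norm
at most $2n$ with probability at least $1/2$. Since $a\le n$, these two events
put the normalized vector in the cap.

Let $M=g\lfloor k/2\rfloor\ge K_1e^{8a}(n+k)/3$. For $K_1$ large,
Lemma~\ref{lem:facts}(iv) provides $M$ unit vectors of $\R^{n-g}$ such that each
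of these caps contains at least $Me^{-4a}/2\ge k$ of them. Split them into $g$
groups of size $\lfloor k/2\rfloor$. For each $\vx$ in the $i$-th group, take
the four forms $\pm s_i\pm\vx^\T\vw$. If $k$ is odd, also take the two forms
$\pm s_i$ for each $i$. This gives $2kg$ forms. The points
$(\pm\ve_i,\mathbf 0)$ are witnesses, their tight subfamilies cover all the
forms, and they do not span $\R^n$.

Let $\vu$ be quiet. Call $\vx$ \emph{intact} if none of its four forms exceeds
$1$, that is, if $|s_i|+|\vx^\T\vw|\le1$. At most $k-1$ vectors are not intact.
Each of the caps above thus contains an intact vector, so $\|\vw\|\le1/\delta$.
Since $3\lfloor k/2\rfloor\ge k$, all groups but at most two contain an intact
vector, and for these $|s_i|\le1$. For any other group, one of the $k$ forms in
which the term $\pm s_i$ equals $|s_i|$ is at most $1$, so
$|s_i|\le1+1/\delta$. Therefore
$\|\vu\|^2\le g+\delta^{-2}+2(1+1/\delta)^2\le Cn/a$, and Lemma~\ref{lem:crit}
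applies.
\end{proof}

For small $k$, we let many tight subfamilies share $k-1$ elements. For $k=2$,
such sharing also occurs in the Gale diagrams of Mani's polytopes~\cite{WZ}. To
control the $k$-cosine measure, we take an orthogonal sum of many small
configurations, arranged so that a quiet point can be large in only one of them.

\begin{proposition}\label{prop:smallk}
Let $a\ge10$ be an integer, let $q=2k\cdot5^a$, and suppose that $aq^4\le n$.
Then $\R^n$ has a simple positive $k$-basis $\D$ with $|\D|\le nq$ and
$n\cmk(\D)^2\ge ca$.
\end{proposition}

\begin{proof}
Let $G=\lceil n/(aq)\rceil\le2n/(aq)$. We split $\R^n$ into $G$ orthogonal
summands. Each has variables
\[
\vz,\boldsymbol\xi,\boldsymbol\eta\in\R^q,\qquad
\vs\in\R^q\text{ with }\textstyle\sum_is_i=0,\qquad
\vw_1,\dots,\vw_q,
\]
where each $\vw_j$ ranges over a space of dimension between $1$ and $a$. These
dimensions can be chosen to give a total of $n$, because
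$G(5q-1)\le n\le Gaq$.

Fix a summand. For each $j$, Lemma~\ref{lem:facts}(ii) gives a list
$\vx_{j,1},\dots,\vx_{j,q}$ of unit vectors with sum zero that contains at least
$k$ copies of a net of the space of $\vw_j$. (Take $k$ copies of the net and
fill the list with opposite pairs.) Define
\[
t=\frac1{q^2}\sum_jz_j,\qquad
\lambda_j=\frac1{q^2}\Big(z_j-q\sum_{j'\ne j}z_{j'}\Big).
\]
We take the following forms, all of norm at most $3$:
\begin{enumerate}[(a)]
\item $k-1$ copies of $z_j$, for each $j\in\range q$;
\item $k$ copies of each of $-z_j\pm\xi_j$ and $-s_j-t\pm\eta_j$, for each
$j\in\range q$;
\item one copy of $L_{j,i}=\lambda_j+s_i+\vx_{j,i}^\T\vw_j$, for each
$(j,i)\in\range q^2$.
\end{enumerate}
Over all summands, there are at most $G(5kq+q^2)\le2Gq^2\le nq$ forms.

The coordinate vectors of $\xi_j$ and $\eta_j$ and their negatives are witnesses
that cover the forms (b). Next, consider the point with $\vz=q^2\ve_j$,
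$\vs=q\ve_i-\mathbf 1$ and all other variables zero. There $t=1$, $\lambda_j=1$
and $\lambda_{j'}=-q$ for $j'\ne j$. The only positive forms are $L_{j,i}$ and
the $k-1$ copies of $z_j$. These witnesses cover the forms (a) and (c). All our
witnesses have $\vw_j=\mathbf 0$ for every $j$, so they do not span $\R^n$.

Let $\vu$ be quiet. No form (b) exceeds $1$, so in every summand
\begin{equation}\label{eq:aux}
|\xi_j|\le1+z_j,\qquad|\eta_j|\le1+s_j+t\qquad(j\in\range q).
\end{equation}
In particular, $z_j\ge-1$ and $s_j\ge-1-t$.

Consider a summand in which all $z_j\le1$. Then $|t|\le1$, $|\lambda_j|\le1$ and
$s_i\ge-2$. Each net vector $\vx$ of the $j$-th list occurs in at least $k$
forms (c), one of which is at most $1$. Hence $\vx^\T\vw_j\le4$, and so
$\|\vw_j\|\le8$. Since $q\ge k$, for each $i$ some $L_{j,i}$ is at most $1$,
which gives $s_i\le10$. By~\eqref{eq:aux}, this summand contributes at most $Cq$
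to $\|\vu\|^2$.

Suppose now that $z_j>1$ in some summand. The copies of this form are then the
only forms, in any summand, that exceed $1$. Averaging $L_{j,i}\le1$ over $i$
gives $\lambda_j\le1$. Since $|z_{j'}|\le1$ for $j'\ne j$, we get $z_j\le2q^2$.
It follows that $|t|\le3$, $s_i\ge-4$ and $|\lambda_{j'}|\le3q$ for all $i$ and
$j'$. The inequalities $L_{j',i}\le1$ now give $\|\vw_{j'}\|\le Cq$, and then
$s_i\le Cq$. By~\eqref{eq:aux}, this summand contributes at most $Cq^4$.

Overall, $\|\vu\|^2\le C(Gq+q^4)\le Cn/a$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\begin{corollary}\label{cor:few}
There is an absolute constant $B$ with the following property. If $k\ge2$ and
$a\ge10$ are integers and $e^{Ba}\le n$, then $\R^n$ has a simple positive
$k$-basis $\D$ with $|\D|\le e^{Ba}(n+k)$ and $n\cmk(\D)^2\ge ca$.
\end{corollary}

\begin{proof}
Take $B=4B_1+13$. If $k\ge e^{B_1a}$, apply Proposition~\ref{prop:largek}.
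Otherwise $q=2k\cdot5^a\le e^{(B_1+3)a}$, so $aq^4\le e^{Ba}$ and
Proposition~\ref{prop:smallk} applies.
\end{proof}

\subsection{A construction from sparse codes}
\label{subsec:codes}

To go further, we need exponentially many witnesses that are far apart and are
singled out by few linear inequalities. They will be indexed by the cliques of a
graph. The graph comes from a random low-density parity-check code, an idea due
to Gallager~\cite{Gallager}, and we include a proof of the form we need.
Throughout this section, $\eps=10^{-4}$.

\begin{lemma}\label{lem:graph}
There is an absolute integer $\beta\ge1$ with the following property. For all
integers $a\ge1$ and $r\ge8/\eps$, there is an $r$-partite graph with parts
$\Sigma_1,\dots,\Sigma_r$ whose set $\cV$ of $r$-cliques satisfies:
\begin{enumerate}[(i)]
\item $2\le|\Sigma_j|\le2^{\beta a}$ for all $j$, and every vertex lies in an
element of $\cV$;
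\item $|\cV|$ is even and $|\cV|\ge2^{ar}$;
\item two distinct elements of $\cV$ share at most $\eps r$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F$ be the field with $Q=2^{8/\eps}$ elements, and fix an integer $b$ with
$(1-\eps/16)^b\le1/Q$. The \emph{weight} of $\vx\in\F^r$ is its number of
nonzero entries. Draw $\lceil(1-\eps/2)r\rceil$ equations of the form
$\sum_{l=1}^b\alpha_lx_{i_l}=0$, where all indices $i_l\in\range r$ and
coefficients $\alpha_l\in\F$ are uniform and independent.

A vector of weight at least $\eps r/16$ satisfies one such equation with
probability at most $2/Q$. Indeed, the selected entries are all zero with
probability at most $1/Q$, and otherwise the sum is uniform in $\F$. The
expected number of solutions with weight in $[\eps r/16,(1-\eps)r]$ is thus at
most
\[
2^rQ^{(1-\eps)r}\cdot2^rQ^{-(1-\eps/2)r}=4^{-r}<1.
\]
Fix a system with no such solution. Its solutions of weight below $\eps r/16$
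form a subspace, because the sum of two of them has weight below $\eps r/8$. Let
$J$ be the union of their supports. The average weight in this subspace is at
least $|J|/2$, so $|J|\le\eps r/8$. We add the equations $x_j=0$ for $j\in J$.
The system now has at most $(1-\eps/4)r$ equations, hence at least
$Q^{\eps r/4}\ge2^r$ solutions. Every nonzero solution has weight above
$(1-\eps)r$.

We now let the unknowns take values in $\F^a$. There are then at least $2^{ar}$
solutions, and two distinct ones agree in at most $\eps r$ positions. Let $I_j$
be the set of indices in the $j$-th equation, with $I_j=\emptyset$ if there is
no such equation. To a pair $(\theta,\vx)$, where $\theta\in\{0,1\}$ and $\vx$
is a solution, we associate the $r$ vertices
\[
\big(j,\ \theta,\ x_j,\ (x_i)_{i\in I_j}\big),\qquad j\in\range r,
\]
and we join any two of them by an edge. Let $\Sigma_j$ be the set of all
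vertices obtained with first entry $j$. Then
$2\le|\Sigma_j|\le2Q^{a(b+1)}$, which gives (i).

In an $r$-clique, all vertices have the same $\theta$, and their third entries
define a vector $\vx$. By adjacency, the values $(x_i)_{i\in I_j}$ recorded in
the $j$-th vertex agree with $\vx$. Hence $\vx$ satisfies every equation. The
$r$-cliques therefore correspond exactly to the pairs $(\theta,\vx)$, and (ii)
and (iii) follow.
\end{proof}

Let $r_0\ge8/\eps$ be a large absolute integer, whose size is specified in the
next proof.

\begin{definition}[Admissible pair]
A pair of integers $a\ge1$ and $r\ge r_0$ is \emph{admissible} for $(n,k)$ if,
with $p=2^{\beta a}$, one of the following holds:
\[
\textup{(I)}\quad r<k\ \text{ and }\ r^2p^4\le n;
\qquad\qquad
\textup{(II)}\quad rp\le k\ \text{ and }\ ar^2\le n.
\]
\end{definition}

Since $a\le p$, we have $ar^2\le n$ in both cases.

\begin{theorem}\label{thm:codes}
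Let $(a,r)$ be admissible for $(n,k)$, and suppose that $ar\ge4\log_2n$. Then
$\R^n$ has a simple positive $k$-basis $\D$ with $|\D|\le3k\,2^{\beta ar}$ and
$n\cmk(\D)^2\ge c\,ar$.
\end{theorem}

\begin{proof}
Fix one of the cases (I) and (II) that holds, and take the graph of
Lemma~\ref{lem:graph}. Write $\vu=(t,\vw)\in\R\times\R^{n-1}$, and let
$s=\lfloor ar/10\rfloor$.

\medskip\noindent\emph{Step 1: embedding the cliques.}
We attach a vector $\vy_\sigma\in\R^{n-1}$ to each vertex $\sigma$, and a vector
$\vw_v\in\R^{n-1}$ to each $v\in\cV$.

In case (I), we reserve one coordinate for each vertex, and we set
$\vy_\sigma=\ve_\sigma/p$ and $\vw_v=p\sum_{\sigma\in v}\ve_\sigma$. This uses
at most $rp\le n-1$ coordinates.

In case (II), let $\beta'$ be an absolute integer such that
$2pe^{-\beta'a\eps^2/2}<1$ for all $a\ge1$. We reserve a block of $\beta'a$
coordinates for each part $\Sigma_j$. For $r_0\ge10\beta'$, these blocks have
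dimension at most $s$ and fit in $\R^{n-1}$. By Lemma~\ref{lem:facts}(i), we can
choose unit vectors $\vy_\sigma$, $\sigma\in\Sigma_j$, one after the other in
the $j$-th block, with pairwise dot products in $[-\eps,\eps]$. We set
$\vw_v=\sum_{\sigma\in v}\vy_\sigma$.

In both cases, let $\ell_\sigma(\vu)=\vy_\sigma^\T\vw$ and $\vu_v=(1,\vw_v)$.
Then
\begin{equation}\label{eq:ell}
\ell_\sigma(\vu_v)=1\ \text{ if }\sigma\in v,\qquad
|\ell_\sigma(\vu_v)|\le\eps\ \text{ if }\sigma\notin v.
\end{equation}
In case (I), the latter value is zero.

Split the unreserved coordinates of $\vw$ into at most $\lceil n/s\rceil$ blocks
of dimension at most $s$. Let $\cX$ consist of the vectors $\pm\vy_\sigma$, a
net of each unreserved block and, in case (II), a net of each reserved block.
The nets are given by Lemma~\ref{lem:facts}(ii). Then $\cX=-\cX$,
$|\cX|\le2rp+2n5^s$, and $|\vx^\T\vw_v|\le1$ for all $\vx\in\cX$ and $v\in\cV$.
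Moreover,
\begin{equation}\label{eq:norm}
\|\vw\|^2\le\frac{Cn}{ar}\,\max_{\vx\in\cX}(\vx^\T\vw)^2
\qquad\text{for all }\vw.
\end{equation}
To see this, suppose that the maximum is at most $1$. There are at most
$r+\lceil n/s\rceil\le Cn/(ar)$ blocks carrying a net, and each contributes at
most $4$ to $\|\vw\|^2$. In case (I), the reserved coordinates contribute at
most $rp^3\le n/(ar)$.

\medskip\noindent\emph{Step 2: the forms.}
Let $\cH$ be the following collection of auxiliary forms:
\begin{align*}
&\vx^\T\vw-t &&\text{for }\vx\in\cX,\\
&\ell_\sigma+\ell_\tau-(1+\eps)t &&\text{for distinct nonadjacent vertices }
\sigma,\tau,\\
&\textstyle\pm\big(\sum_{\sigma\in\Sigma_j}\ell_\sigma-t\big)
&&\text{for }j\in\range r,\text{ in case (I) only.}
\end{align*}
They have norm at most $4$, and $-2\le h(\vu_v)\le0$ for all $h\in\cH$ and
$v\in\cV$. Next, we define a form $f_\sigma$ for each vertex, and an integer
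$\kappa$, by
\begin{align*}
f_\sigma&=p\,\ell_\sigma-0.1\,t, & \kappa&=r &&\text{in case (I)},\\
f_\sigma&=0.9\,t-\ell_\sigma, & \kappa&=\textstyle\sum_j(|\Sigma_j|-1)
&&\text{in case (II)}.
\end{align*}
In both cases $\kappa+1\le\min\{k,rp\}$.

We have $|\cH|\le7n5^s(rp)^2$, and both $n$ and $5^s$ are at most $2^{ar/4}$.
For $r_0$ large, we also have $28(rp)^3\le2^{ar/2}$ for all $a\ge1$ and
$r\ge r_0$. Therefore
\[
4(\kappa+1)|\cH|\le28(rp)^3\,n\,5^s\le2^{ar}\le|\cV|.
\]
Split $\cV$ arbitrarily into pairs $\{v,\bar v\}$. By the last inequality, we
can assign a form $h_v=h_{\bar v}\in\cH$ to every pair so that each element of
$\cH$ is assigned to at least $2(\kappa+1)$ pairs. For $v\in\cV$, define
\[
\alpha_v=\frac1r\sum_{\sigma\in v}\ell_\sigma,\qquad
b_v=\alpha_v-\alpha_{\bar v}-4\eps t+\frac{h_v}{10}.
\]
Let $\mu=\lfloor k/(\kappa+1)\rfloor\ge1$. Our family $\D$ consists of $\mu$
copies of each $f_\sigma$, $\mu$ copies of each $b_v$, and $k-\mu(\kappa+1)$
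copies of $t$. These forms have norm at most $3$, and
$|\D|\le k(1+rp+p^r)\le3kp^r$.

\medskip\noindent\emph{Step 3: the witnesses.}
By~\eqref{eq:ell} and Lemma~\ref{lem:graph}(iii), we have $\alpha_v(\vu_v)=1$,
and $-\eps\le\alpha_{v'}(\vu_v)\le2\eps$ for $v'\ne v$. It follows that
\[
b_v(\vu_v)\ge1-6\eps-0.2>0,\qquad
b_{v'}(\vu_v)\le2\eps+\eps-4\eps<0\quad(v'\ne v).
\]
In case (I), $f_\sigma(\vu_v)$ is positive for $\sigma\in v$ and negative
otherwise. In case (II), it is negative for $\sigma\in v$ and positive
otherwise. So exactly $\kappa$ of the forms $f_\sigma$ are positive at $\vu_v$.
Altogether, exactly $\mu\kappa+\mu+k-\mu(\kappa+1)=k$ elements of $\D$ are
positive at $\vu_v$, and none vanishes there. By Lemma~\ref{lem:graph}(i), each
vertex lies in some element of $\cV$ and outside some other. Hence the tight
subfamilies of the witnesses $\vu_v$ cover $\D$.

\medskip\noindent\emph{Step 4: the quiet points.}
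Let $\vu=(t,\vw)$ be quiet, and evaluate all forms at $\vu$. We have
$\max\{b_v,b_{\bar v}\}\ge h_v/10-4\eps t$. If $h/10-4\eps t>1$ for some
$h\in\cH$, then at least $2\mu(\kappa+1)\ge k$ elements of $\D$ exceed $1$,
which is impossible. Thus
\begin{equation}\label{eq:h}
h\le10+40\eps t\qquad\text{for all }h\in\cH.
\end{equation}

We claim that $t<10^4$. Suppose otherwise. Then~\eqref{eq:h} gives
$h\le0.01\,t$ for all $h\in\cH$. In particular, $|\vx^\T\vw|\le1.01\,t$ for all
$\vx\in\cX$, and so $|\ell_\sigma|\le1.01\,t$ for all $\sigma$. Inspecting the
three kinds of forms in $\cH$, we obtain
\begin{equation}\label{eq:hlow}
h\ge-3.1\,t\qquad\text{for all }h\in\cH.
\end{equation}
Call a vertex $\sigma$ \emph{active} if $\ell_\sigma\ge0.8\,t$. The forms of the
second kind show that
\begin{equation}\label{eq:nonadj}
\ell_\tau\le0.22\,t\quad\text{if $\tau$ is distinct from, and not adjacent to,
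some active vertex.}
\end{equation}

Let $N_j$ be the number of $\sigma\in\Sigma_j$ with $f_\sigma>1$. In case (I),
suppose that $N_j\le1$, and let $\sigma$ maximize $\ell_\sigma$ over $\Sigma_j$.
Every other $\tau\in\Sigma_j$ has $\ell_\tau\le(1+0.1\,t)/p$, while
$\sum_{\tau\in\Sigma_j}\ell_\tau\ge0.99\,t$. Hence
$\ell_\sigma\ge0.89\,t-1\ge0.8\,t$, and so $f_\sigma>1$. This shows that
$N_j\ge1$, with equality only if $\Sigma_j$ has an active vertex. In case (II),
$f_\sigma\le1$ implies that $\sigma$ is active, and by~\eqref{eq:nonadj} each
part has at most one active vertex. This shows that $N_j\ge|\Sigma_j|-1$, again
with equality only if $\Sigma_j$ has an active vertex. In both cases,
$\sum_jN_j\ge\kappa$.

All copies of $t$ exceed $1$ and $\vu$ is quiet. Hence at most $\kappa$ of the
forms $f_\sigma$ and $b_v$, counted once per index, exceed $1$. It follows that
$\sum_jN_j=\kappa$, that every part has an active vertex, and that no $b_v$
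exceeds $1$. By~\eqref{eq:nonadj}, the active vertices form a clique $v\in\cV$,
and $\alpha_v\ge0.8\,t$. Each vertex of $\bar v\setminus v$ lies in the same
part as an active vertex, so~\eqref{eq:nonadj} and Lemma~\ref{lem:graph}(iii)
give $\alpha_{\bar v}\le(0.22+1.01\,\eps)t\le0.23\,t$. Using~\eqref{eq:hlow}, we
find
\[
b_v\ge(0.8-0.23-4\eps-0.31)\,t\ge t/4>1.
\]
This contradiction proves the claim.

Finally, \eqref{eq:h} gives $|\vx^\T\vw|\le10+(1+40\eps)t$ for all $\vx\in\cX$.
Hence $-10\le t<10^4$, and~\eqref{eq:norm} yields $\|\vu\|^2\le Cn/(ar)$. The
result follows from Lemma~\ref{lem:crit}.
\end{proof}

\subsection{The optimal order}
\label{subsec:main}

It remains to check that these constructions cover the whole range allowed by
Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,C_0>0$ with the following property. Let
$n,k\ge2$ and $m\ge C_0(n+k)$, and let
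\[
L=\min\Big\{\ln\frac m{n+k},\ \Phi(n,k)\Big\},
\]
where $\Phi$ is given by~\eqref{eq:Phi}.
\begin{enumerate}[(i)]
\item Every positive $k$-basis $\D$ of $\R^n$ with $|\D|\le m$ satisfies
$\cmk(\D)\le C\sqrt{L/n}$.
\item There is a simple positive $k$-basis $\D$ of $\R^n$ with $|\D|\le m$ and
$\cmk(\D)\ge c\sqrt{L/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=2^{-2\beta}$ and $C_0=\lceil\max\{e^{10B},(r_0/\delta)^2\}\rceil$.
Statement (i) is Theorem~\ref{thm:upper}. For (ii), let $K\ge r_0$ be an
absolute constant to be chosen below. We distinguish three cases.

Suppose first that $n<C_0$. Take $k$ copies of the vertices of a regular simplex
inscribed in the unit sphere, which gives $k(n+1)\le m$ vectors. Each vertex is
a witness at which no form vanishes. The simplex has inradius $1/n$, so quiet
points have norm at most $n$. Since $L\le\Phi(n,k)\le n<C_0$,
Lemma~\ref{lem:crit} gives (ii).

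Suppose next that $n\ge C_0$ and $L\le K\ln n$. The integer
\[
a=\Big\lfloor\frac1B\min\Big\{\ln\frac m{n+k},\ \ln n\Big\}\Big\rfloor
\]
satisfies $a\ge10$ and $a\ge L/(2BK)$. Corollary~\ref{cor:few} gives (ii).

Suppose finally that $n\ge C_0$ and $L>K\ln n$. We first find an admissible pair
with $ar\ge c_1\Phi(n,k)$, where $c_1>0$ depends only on $\beta$ and $r_0$.
\begin{itemize}
\item If $k\le\delta\sqrt n$, then $K\ln n<\Phi(n,k)\le k\ln n$, so $k>r_0$.
Take $r=k-1$ and $a=\lfloor\log_2(n/k^2)/(4\beta)\rfloor\ge1$. Condition (I)
holds, and $ar\ge k\log_2(n/k^2)/(16\beta)$.
\item If $\delta\sqrt n<k<\sqrt n/\delta$, take $a=1$ and
$r=\lfloor\delta\sqrt n\rfloor\ge r_0$. Condition (I) holds, and in this range
$\Phi(n,k)\le C\sqrt n$.
\item If $k\ge\sqrt n/\delta$, take
$a=\lfloor\min\{\beta^{-1}\log_2(k/\sqrt n),\,n/r_0^2\}\rfloor\ge1$ and
$r=\lfloor\sqrt{n/a}\rfloor\ge r_0$. Condition (II) holds, and
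$ar\ge\sqrt{an}/2$.
\end{itemize}
In each range, the required bound follows from~\eqref{eq:Phi}. We may assume
that $c_1\le1/(2\beta)$. We choose $K$ so large that $L>K\ln n$ implies
$c_1L\ge\max\{r_0,8\log_2n\}$.

Now decrease $a$ to $1$, and then $r$ to $r_0$, one unit at a time. Each step
preserves admissibility and divides $ar$ by at most $2$. The product is at least
$c_1L$ at the start and at most $c_1L$ at the end. Hence some admissible pair
satisfies $c_1L/2\le ar\le c_1L$. For this pair $ar\ge4\log_2n$, so
Theorem~\ref{thm:codes} gives a simple positive $k$-basis with
$n\cmk(\D)^2\ge cL$. Its size is at most
$3k\,2^{\beta ar}\le3ke^{L/2}\le ke^L\le m$.
\end{proof}

We single out the two ends of the range of sizes.

\begin{corollary}\label{cor:ends}
Let $k\ge2$.
\begin{enumerate}[(i)]
\item For every $A\ge1$ there is a constant $C_A$, independent of $k$, such that
for all $n\ge C_A$ the space $\R^n$ has a simple positive $k$-basis $\D$ with
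$|\D|\le C_A(n+k)$ and $\cmk(\D)\ge A/\sqrt n$.
\item The supremum of $\cmk$ over all positive $k$-bases of $\R^n$ is, up to
absolute constant factors,
\[
\sqrt{\frac kn\ln\frac{en}{k^2}}\quad\text{if }k\le\sqrt n,
\qquad\qquad
\min\Big\{1,\Big(\frac1n\ln\frac{ek^2}{n}\Big)^{1/4}\Big\}
\quad\text{if }k\ge\sqrt n.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Corollary~\ref{cor:few} with $a$ large in terms of $A$. For (ii),
let $m$ tend to infinity in Theorem~\ref{thm:main}.
\end{proof}

In large dimension, Corollary~\ref{cor:ends}(i) replaces the size $k(n+s)$
of~\cite[Corollary~4.1]{HJKR} by $O(n+k)$ while giving a larger guarantee. The
assumption $k\ge2$ is necessary, since Lemma~\ref{lem:disjoint} bounds the cosine
measure of every positive basis by $2/\sqrt n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conc}

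We have determined the best $k$-cosine measure of a positive $k$-basis up to
absolute constants, for all $n,k\ge2$ and every budget of $m\ge C_0(n+k)$
vectors. As long as $m\le(n+k)e^{\Phi(n,k)}$, positive $k$-bases are within a
constant factor of the best P$k$SSs with the same budget. Beyond this budget,
minimality prevents any further gain in order.

Two questions remain. Our lower bound does not cover sizes between the minimum
$2k+n-1$ found by Marcus~\cite{Marcus84} and $C_0(n+k)$. In addition, our
constants are very large and two of the constructions involve random choices, so
the improvement over~\cite{HJKR} is asymptotic. Explicit constructions with
moderate constants would be needed for use in direct-search methods.

\begin{thebibliography}{99}

\bibitem{ABMT}
{\sc K.~Adiprasito, I.~B\'ar\'any, N.~H. Mustafa, and T.~Terpai}, {\em Theorems
of Carath\'eodory, Helly, and Tverberg without dimension}, arXiv:1806.08725,
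2018.

\bibitem{Ball}
{\sc K.~Ball}, {\em An elementary introduction to modern convex geometry}, in
Flavors of Geometry, Cambridge University Press, 1997, pp.~1--58.

\bibitem{CP}
{\sc B.~Carl and A.~Pajor}, {\em Gelfand numbers of operators with values in a
Hilbert space}, Invent. Math., 94 (1988), pp.~479--504.

\bibitem{Davis}
{\sc C.~Davis}, {\em Theory of positive linear dependence}, Amer. J. Math., 76
(1954), pp.~733--746.

\bibitem{DVZ}
{\sc M.~Dodangeh, L.~N. Vicente, and Z.~Zhang}, {\em On the optimal order of
worst case complexity of direct search}, Optim. Lett., 10 (2016), pp.~699--708.

\bibitem{FS}
{\sc J.~Forstater and T.~Strohmer}, {\em Conic frames, cosine measure, and
Gaussian frames}, arXiv:2611.19629, 2026.

\bibitem{Gallager}
{\sc R.~G. Gallager}, {\em Low-Density Parity-Check Codes}, MIT Press, 1963.

\bibitem{Gluskin}
{\sc E.~D. Gluskin}, {\em Extremal properties of orthogonal parallelepipeds and
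their applications to the geometry of Banach spaces}, Math. USSR-Sb., 64 (1989),
pp.~85--96.

\bibitem{HJKR}
{\sc W.~Hare, G.~Jarry-Bolduc, S.~Kerleau, and C.~W. Royer}, {\em Using
orthogonally structured positive bases for constructing positive $k$-spanning
sets with cosine measure guarantees}, Linear Algebra Appl., 680 (2024),
pp.~183--207.

\bibitem{Ivanov}
{\sc G.~Ivanov}, {\em Zong's problem on $2d$ half-spaces containing the unit
ball}, arXiv:2609.38394, 2026.

\bibitem{Marcus81}
{\sc D.~A. Marcus}, {\em Minimal positive 2-spanning sets of vectors}, Proc.
Amer. Math. Soc., 82 (1981), pp.~165--172.

\bibitem{Marcus84}
{\sc D.~A. Marcus}, {\em Gale diagrams of convex polytopes and positive spanning
sets of vectors}, Discrete Appl. Math., 9 (1984), pp.~47--67.

\bibitem{MHLM}
{\sc S.~Mondal, D.~Han, D.~R. Larson, and U.~M. Molter}, {\em The geometry and
classification of positive frames}, arXiv:2611.25201, 2026.

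\bibitem{Naevdal}
{\sc G.~N{\ae}vdal}, {\em Positive bases with maximal cosine measure}, Optim.
Lett., 13 (2019), pp.~1381--1388.

\bibitem{Novikoff}
{\sc A.~B.~J. Novikoff}, {\em On convergence proofs on perceptrons}, in Proc.
Symposium on the Mathematical Theory of Automata, vol.~12, 1962, pp.~615--622.

\bibitem{Vershynin}
{\sc R.~Vershynin}, {\em High-Dimensional Probability}, Cambridge University
Press, 2018.

\bibitem{WZ}
{\sc R.~F. Wotzlaw and G.~M. Ziegler}, {\em A lost counterexample and a problem
on illuminated polytopes}, arXiv:0908.1698, 2009.

\end{thebibliography}

\end{document}
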